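# High Dimensional Classification under an Unknown Isotropic Covariance: The Worst-Case Critical Dimension Is $n^{(d+1)/2}$ up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial versions of linear discriminant analysis classify images with $p$ sites from $n\ll p$ subjects by fitting a parametric isotropic covariance. We determine how much of this gain survives without the parametric form and without decay conditions. Two Gaussian classes of comparable size are observed at arbitrary known sites in $\mathbb R^d$, $d\ge2$. Their common covariance is isotropic, with eigenvalues between known positive constants, and their means differ at $o(n/\log(np))$ sites. For a signal of fixed strength, we construct a classifier that attains the Bayes error asymptotically when $p(\log n)^d=o(n^{(d+1)/2})$. Conversely, when $p$ is at least of order $n^{(d+1)/2}$, there is a subset of the integer lattice on which no classifier does so uniformly. This holds even if the means are known and differ at one site, and the covariance is within a factor $1\pm\varepsilon$ of an exponential covariance. In the plane, for $n^{2/3}\le p\le n^{3/2}$, we also determine up to logarithms how fast the signal may grow. Finally, the worst-case sample size for estimating such a covariance in operator norm is $p^{2/(d+1)}$ up to logarithms.

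## 1 Introduction

A structural brain scan has far more voxels than a study has subjects, and the voxels are correlated. Li, Zhang and Maiti (2020) proposed to classify such data by using the voxel locations. They model the covariance as a parametric function of distance and assume that the class means differ at few sites. Their Theorem 6 states that, under regularity and decay conditions, the resulting classifier is asymptotically optimal with no upper limit on the number of sites. Their simulations also suggest that the choice of covariance family matters little. We ask how far such a guarantee can be extended if one knows only that the covariance is a function of distance.

We first fix the classification problem. Let $Y_{ki}\sim N_p(\mu_k,\Sigma)$, $i=1,\dots,n_k$, $k=1,2$, be independent training data, and put
$$n=n_1+n_2,\qquad \Delta=\mu_1-\mu_2,\qquad \bar\mu=(\mu_1+\mu_2)/2,\qquad C_p=\Delta^T\Sigma^{-1}\Delta .$$
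A new observation $X$ belongs to either class with probability $1/2$. Write $W(\hat\delta)$ for the misclassification rate of a classifier $\hat\delta$, conditional on the training data. The Bayes rule uses the sign of $\Delta^T\Sigma^{-1}(X-\bar\mu)$ and has error $W_{OPT}=\Phi(-\sqrt{C_p}/2)$. Following Shao et al. (2011), we call $\hat\delta$ *asymptotically optimal* if $W(\hat\delta)/W_{OPT}\to1$ in probability.

In high dimensions, errors in the estimates of both $\Sigma$ and $\Delta$ can destroy optimality (Bickel and Levina, 2004; Fan and Fan, 2008). Sparsity of $\Delta$ controls the second source of error. For the first, Shao et al. (2011) assume that $\Sigma$ is sparse, and Cai and Zhang (2019) obtain minimax rates when $\Sigma^{-1}\Delta$ is sparse. Isotropy implies neither property.

The closest quantitative results on spatial structure concern equally spaced sites on a line. There $\Sigma$ is Toeplitz, and a number of samples polylogarithmic in $p$ suffices (Cai, Ren and Zhou, 2013; Eldar et al., 2020). Eldar et al. also treat sparse subsets of the line. Nonparametric covariance functions have been fitted by Shapiro and Botha (1991), Hall, Fisher and Hoffmann (1994), and Wang and Ghosh (2026), among others. These works do not determine the number of subjects needed for classification at arbitrary sites in two or more dimensions.

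In this article we show that, up to logarithms, the critical number of sites is $n^{(d+1)/2}$. This is $n^{3/2}$ for planar images and $n^2$ for volumes. Isotropy alone therefore goes well beyond the range $p=o(n)$ of the sample covariance, but it cannot support a guarantee for unrestricted $p$.

The exponent comes from Fourier restriction to the sphere. Our lower bound uses the plate and tube geometry of Knapp's example (see Strichartz, 1977). We add a relay that connects the plate to a single site, so that the bound holds for the sparsest possible signal. Our upper bound starts from the kernel splitting of Tomas (1975). It also uses an inequality for orthonormal vectors, related in spirit to Frank and Sabin (2017), in which the radius of the sphere may change from one vector to the next.

Section 2 gives the model and the lower bound. Section 3 gives the classifier and the upper bounds, and Section 4 discusses what remains open. All proofs are in the Supplementary Material that follows the references.

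## 2 Classification without a parametric covariance model

### 2.1 Spatial models

Fix $d\ge2$ and $M>1$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^d$, and let
$$\Omega(y)=\int\cos(y\omega_1)\,d\sigma(\omega).$$

**A1.** The sites $x_1,\dots,x_p\in\mathbb R^d$, $p\ge2$, are distinct, non-random and known.

Put $h_{ij}=\|x_i-x_j\|$, $A(t)=[\Omega(th_{ij})]_{i,j=1}^p$ for $0\le t<\infty$, and $A(\infty)=I$. Each $A(t)$ is positive semidefinite. By Schoenberg (1938), the continuous isotropic covariance functions on $\mathbb R^d$ are exactly the mixtures of the functions $h\mapsto\Omega(th)$ by finite measures. An atom at $t=\infty$ adds a nugget effect.

**A2.** For some finite nonnegative measure $F$ on $[0,\infty]$,
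$$\Sigma=\int A(t)\,dF(t),\qquad M^{-1}I\preceq\Sigma\preceq MI. \tag{2.1}$$

Let $\mathcal S$ be the set of matrices satisfying A2 at the given sites. The total mass of $F$ is at most $M$, and $A(\cdot)$ is continuous on $[0,\infty]$. Hence $\mathcal S$ is convex and compact. We denote the exponential correlation matrix with range $r$ by $\Gamma_r=[e^{-h_{ij}/r}]$.

Our results involve $L=\log(np)$ and the two rates
$$\rho_-=\min\Big\{1,\Big(\frac{p^2}{n^{d+1}}\Big)^{\frac1{d+3}}\Big\},\qquad \rho_+=\Big(\frac{p^2L^{2d}}{n^{d+1}}\Big)^{\frac1{2d+1}}. \tag{2.2}$$

### 2.2 A lower bound for all classifiers

**Theorem 1.** *Let $0<\varepsilon<1$. There are $c,r,n_0>0$, depending only on $d,M,\varepsilon$, with the following property. For all $n\ge n_0$ and $p\ge n^{d/3}$, there are $p$ distinct sites in $\mathbb Z^d$ and a finite set $\mathcal S_0\subset\mathcal S$ such that:*

*(i) Every $\Sigma\in\mathcal S_0$ satisfies $(1-\varepsilon)\Gamma_r\preceq\Sigma\preceq(1+\varepsilon)\Gamma_r$.*

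*(ii) If $\mu_1\ne\mu_2$ are known and differ only at $x_1$, then every classifier $\hat\delta$, linear or not, satisfies*
$$\max_{\Sigma\in\mathcal S_0}P\Big(\frac{W(\hat\delta)}{W_{OPT}}\ge1+c\,C_p\,\rho_-\Big)\ge\frac12 .$$

*(iii) Every estimator $\hat\Sigma$ satisfies $\max_{\Sigma\in\mathcal S_0}P(\|\hat\Sigma-\Sigma\|^2\ge c\rho_-)\ge1/2$.*

*Proof.* Given in Section S2.

The construction explains the exponent. A flat plate of $a^{d-1}$ sites faces a tube of length $a^2$ containing $a^{d+1}$ sites. Each cross-section of the tube is at nearly constant distance from the whole plate. The unknown block of $\Sigma$ is therefore close to rank one, and each subject carries a bounded amount of information about it. Yet the block has about $a^2$ free coefficients. This gives $n\approx a^2$ when $p\approx a^{d+1}$.

## 3 Classification using isotropic least squares (ILS-LDA)

### 3.1 The ILS-LDA classifier

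For the upper bounds the means are unknown. We use the following assumption.

**A3.** $\min(n_1,n_2)\ge\pi_0n$ for a fixed $\pi_0>0$.

Let $s$ be the number of nonzero entries of $\Delta$. We solve $\Sigma\zeta=\Delta$ by Richardson iteration, with a fresh batch of data at each step. A step needs only the product of $\Sigma$ with one vector, and we fit the covariance model to that product alone.

> **ILS-LDA computing procedure.** Take three disjoint parts of size $m_k=\lfloor n_k/3\rfloor$ from class $k$.
>
> 1. From the first parts, compute the difference of the sample means. Soft-threshold each coordinate at $2\{M(m_1^{-1}+m_2^{-1})L\}^{1/2}$ to obtain $\hat\Delta$.
> 2. From the second parts, let $\hat\mu$ be the midpoint of the two sample means.
> 3. In the third parts, pair the observations within each class and divide each difference by $\sqrt2$. This gives $m_0\asymp n$ independent $N(0,\Sigma)$ vectors. Put $K=\lceil M^2\log n\rceil$. Form disjoint batches of sizes $\lfloor m_0/\{2(K-k+1)^2\}\rfloor$, $k=1,\dots,K$, with sample second moment matrices $S_k$.
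> 4. Start from $\zeta_0=0$. Let $y_k$ be the point of $\{\Sigma'\zeta_{k-1}:\Sigma'\in\mathcal S\}$ nearest to $S_k\zeta_{k-1}$, and set $\zeta_k=\zeta_{k-1}+(\hat\Delta-y_k)/M$.
> 5. Assign $X$ to class 1 if $\hat\delta_{ILS}(X)=\zeta_K^T(X-\hat\mu)>0$, and to class 2 otherwise.

Each fit in step 4 is a convex least squares problem. The procedure uses $M$ but does not use $s$.

**Theorem 2.** *Assume A1–A3, where the sites, the means and $\Sigma$ may change with $n$. Suppose that $C_p$ is bounded away from zero and $C_p\rho_++sL/n\to0$. Then*
$$\frac{W(\hat\delta_{ILS})}{W_{OPT}}=1+O_p\Big(C_p\,\rho_++\frac{sL}{n}\Big).$$

*Proof.* Given in Section S3.

Say that *uniform optimality is attainable* if some classifier is asymptotically optimal along every sequence of sites, matrices $\Sigma\in\mathcal S$, and means with at most $s$ differences and a prescribed value of $\|\Delta\|$. Since $C_p\asymp\|\Delta\|^2$, Theorems 1 and 2 give the following.

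**Corollary 1.** *Assume A3, $s\ge1$ and $sL/n\to0$.*

*(1) Let $\|\Delta\|$ be bounded away from zero and infinity. Uniform optimality is attainable if $p(\log n)^d/n^{(d+1)/2}\to0$. It is not attainable if $\liminf p/n^{(d+1)/2}>0$.*

*(2) Let $d=2$ and $n^{2/3}\le p\le n^{3/2}$, and let $\|\Delta\|$ be bounded away from zero. For uniform optimality to be attainable, it is necessary that $C_p(p^2/n^3)^{1/5}\to0$ and sufficient that $C_p(p^2/n^3)^{1/5}(\log n)^{4/5}\to0$.*

In the planar range of part (2), the covariance terms $C_p\rho_-$ and $C_p\rho_+$ in the two theorems agree up to the factor $L^{4/5}$.

### 3.2 Consistency of covariance estimation

The same threshold governs estimation of the whole matrix.

**Theorem 3.** *Under A1–A3 there is an estimator $\hat\Sigma$ such that*
$$E\|\hat\Sigma-\Sigma\|\le C\big(p^{2/(d+1)}L^3/n\big)^{1/4},$$
*where $C$ depends only on $d,M,\pi_0$.*

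*Proof.* Given in Section S4.

By Theorem 1(iii), consistency uniformly over the sites and over $\mathcal S$ requires $n/p^{2/(d+1)}\to\infty$. The power of $p$ in Theorem 3 therefore cannot be reduced.

## 4 Conclusion and discussion

The parametric model of Li, Zhang and Maiti can be replaced by the whole class of well-conditioned isotropic covariances for up to about $n^{(d+1)/2}$ sites. In the worst case it cannot be replaced beyond that point, however sparse the mean difference is.

Two gaps remain. The necessary and sufficient conditions differ by logarithmic factors. Also, for $d\ge3$ the rates in (2.2) identify the same critical exponent but have different powers below it. We have determined the rate of convergence, up to logarithms, only in the plane.

## Remarks on the assumptions

**Remarks on A1.** The upper bounds need no separation or regularity of the sites. The sites in Theorem 1 lie on a voxel lattice, so they satisfy the separation condition of Li, Zhang and Maiti. They are a specially chosen subset. We make no claim that a full grid, or any particular brain mask, is equally hard.

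**Remarks on A2.** Each covariance function in Theorem 1 is an exponential function plus a smooth compactly supported perturbation. It satisfies $\int_0^\infty h^d|\gamma(h)|\,dh<\infty$, but not uniformly in $n$, because the support of the perturbation grows. The theorem therefore does not contradict results for a fixed parametric family. Nor does it apply under uniformly summable decay, where banding is available (Bickel and Levina, 2008).

---

# Supplementary Material

## S1 Preliminary facts

The positive constants $c,C$ may change from line to line. They do not depend on $n$, $p$ or the sites.

**(F1)** The stationary phase expansion for the sphere (Sogge, 1993, Section 1.2) gives $\Omega(y)=\operatorname{Re}\{e^{iy}b(y)\}$ for $y\ge0$, where
$$|b^{(k)}(y)|\le C_k(1+y)^{-(d-1)/2-k},\qquad k\ge0 .$$
In particular, $|\Omega(y)|+|\Omega'(y)|\le C(1+y)^{-(d-1)/2}$.

**(F2)** Let $g$ be a smooth, even, compactly supported function on $\mathbb R^d$ with $|\hat g(\xi)|\le B(1+\|\xi\|)^{-d-1}$. Then, for $0<r\le1$, both functions
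$$CBr^{-d}e^{-\|x\|/r}\pm g(x)$$
are positive definite, where $C$ depends only on $d$. Indeed, $e^{-\|x\|/r}$ has Fourier transform $c_dr^d(1+r^2\|\xi\|^2)^{-(d+1)/2}$, which is at least $c_dr^d(1+\|\xi\|)^{-d-1}$.

**(F3)** Let $S$ be the sample second moment matrix of $m$ independent $N(0,\Sigma)$ vectors, with $\|\Sigma\|\le M$. For unit vectors $z,v$ we have $E\{z^T(S-\Sigma)v\}^2\le2M^2/m$. For any $N$ fixed pairs of unit vectors, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) and a union bound give
$$E\max|z^T(S-\Sigma)v|\le C\Big(\sqrt{\frac{\log 2N}{m}}+\frac{\log 2N}{m}\Big).$$

## S2 Proofs for the lower bound

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[0,2]$ and vanishes outside $[-1,3]$. For an integer $H\ge32$, let
$$I_H=\{2\pi k/H:k\in\mathbb Z\}\cap[1,3],\qquad\text{so that}\quad H/4\le|I_H|\le H .$$
For $2H\le z\le H^3$, an *$(H,z)$-packet* is a function
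$$g(h)=z^{-(d-1)/2}H^{-1}\,\psi\Big(\frac{h-z}H\Big)\operatorname{Re}\sum_{t\in I_H}\alpha_te^{it(h-z)},\qquad \alpha_t\in\mathbb C,\ |\alpha_t|\le1 .$$
It vanishes outside $[z-H,z+3H]$.

**Lemma 1.** *There is $C_1=C_1(d)$ such that, for every packet $g$ and $0<r\le1$, the functions $C_1r^{-d}e^{-\|x\|/r}\pm g(\|x\|)$ are positive definite on $\mathbb R^d$. At distinct sites in $\mathbb Z^d$, the matrix $[g(h_{ij})]$ has norm at most $C(d)$.*

*Proof.* At a frequency of length $\xi$, the Fourier transform of $g(\|x\|)$ is a constant times $\int g(h)\Omega(\xi h)h^{d-1}dh$. Use (F1) and substitute $h=z+Hy$. Each $t\in I_H$ contributes four terms, which are bounded multiples of $\int e^{iH(\pm t\pm\xi)y}w(y)\,dy$. Here $w$ is
$$z^{-(d-1)/2}(z+Hy)^{d-1}\psi(y)\,b\big(\xi(z+Hy)\big)$$
or its conjugate. Since $H\le z/2$, the $k$th derivative of $w$ is at most $C_k\{z/(1+\xi z)\}^{(d-1)/2}$ in modulus. Integrating by parts $2d$ times bounds the transform by
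$$C\Big(\frac z{1+\xi z}\Big)^{(d-1)/2}\sum_{t\in I_H}(1+H|t-\xi|)^{-2d}.$$

- For $\xi\le1/2$, this is at most $CH^{3(d-1)/2}H^{1-2d}\le C$.
- For $1/2\le\xi\le6$, it is at most $C$, because the points $Ht$ are $2\pi$-separated.
- For $\xi\ge6$, it is at most $CH(H\xi)^{-2d}\le C\xi^{-d-1}$.

The first claim now follows from (F2). Taking $r=1$ gives $\|[g(h_{ij})]\|\le C_1\|\Gamma_1\|\le C_1\sum_{x\in\mathbb Z^d}e^{-\|x\|}$. ∎

Excess risk was related to disagreement with the Bayes rule by Cai and Zhang (2019), building on Azizyan, Singh and Wasserman (2013). We measure the disagreement under $N(\bar\mu,\Sigma)$, which gives a bound on the risk ratio for every $C_p$.

**Lemma 2.** *Let $q$ be the $N(\bar\mu,\Sigma)$-probability of the set $\mathcal E$ on which a rule $\delta$ differs from the Bayes rule. Then $W(\delta)/W_{OPT}\ge1+C_pq^2/8$.*

*Proof.* Let $f_0$ be the $N(\bar\mu,\Sigma)$ density. The variable $Z=\Delta^T\Sigma^{-1}(X-\bar\mu)/\sqrt{C_p}$ is standard normal under $f_0$. The class densities are $f_0\exp(-C_p/8\pm\sqrt{C_p}Z/2)$. Hence
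$$W(\delta)-W_{OPT}=e^{-C_p/8}\int_{\mathcal E}\sinh\big(\sqrt{C_p}|Z|/2\big)f_0\ \ge\ \tfrac12\sqrt{C_p}\,e^{-C_p/8}\int_{\mathcal E}|Z|f_0 .$$
The event $|Z|\le q/2$ has probability at most $q/2$, so the last integral is at least $q^2/4$. The Gaussian tail bound gives $W_{OPT}\le e^{-C_p/8}/\sqrt{C_p}$. Dividing proves the claim. ∎

**Proof of Theorem 1.** We choose a small $r$, a large integer $\Lambda\ge4d$, a small $\tau\in(0,1]$ and a large $n_0$, in that order. Write $\rho=\rho_-$.

*Step 1: the sites.* Put $p'=\min(p,n^{(d+1)/2})$. Then $n\rho=(np')^{2/(d+3)}$. Since $p'\ge n^{d/3}$ and $d\ge2$,
$$n\rho\ge n^{2/3},\qquad (n\rho)^{d/2}\le p',\qquad \rho(n\rho)^{(d-1)/2}\ge1,\qquad \rho(n\rho)^{(d+1)/2}=p'. \tag{S.1}$$
Let $a=\lfloor\sqrt{n\rho}/4\rfloor$, which is large when $n_0$ is large. Let $B=\{1,\dots,a\}^{d-1}$, and choose $B'\subset B$ with $\lceil\rho a^{d-1}\rceil$ elements. By (S.1), $|B'|\asymp\rho a^{d-1}$.

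Set $z_1=2da$, $z_2=2da^2$ and $z_3=\Lambda a^2$. In $\mathbb Z\times\mathbb Z^{d-1}$, define

- the signal site $x_1=(-z_2-a-z_1,\,0)$;
- the cube $\mathcal K=\{-z_2-j:1\le j\le a\}\times B$;
- the plate $\mathcal P=\{0\}\times B$;
- the tube $\mathcal T=\{z_3+j:1\le j\le a^2\}\times B'$.

We call $j$ the layer of a point in the cube or the tube. The sites are $x_1$, a subset $\mathcal R\subset\mathcal K$ chosen in Step 2, the plate and the tube. By (S.1), their number is at most $4a^d+\rho a^{d+1}\le p$. We complete the design with lattice points at distance more than $z_3+3a^2$ from all other sites and from each other.

Squared transverse distances among $x_1,\mathcal K,\mathcal P,\mathcal T$ are at most $da^2$. The inequality $\ell\le\sqrt{\ell^2+y}\le\ell+y/(2\ell)$ gives the following.

(G1) Distances from $x_1$ to $\mathcal K$ lie in $[z_1,z_1+2a]$. Every other site is at distance more than $z_2+3a$ from $x_1$.

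(G2) Distances from layer $j$ of $\mathcal K$ to $\mathcal P$ lie in $[z_2+j,\,z_2+j+1/4]$.

(G3) Distances from layer $j$ of $\mathcal T$ to $\mathcal P$ lie in $[z_3+j,\,z_3+j+d/\Lambda]$. No other pair of sites has its distance in $[z_3-a^2,z_3+3a^2]$.

For the last assertion, distances within $\mathcal T$ and within $\{x_1\}\cup\mathcal K\cup\mathcal P$ are at most $3da^2$. Distances from $\mathcal T$ to $\{x_1\}\cup\mathcal K$ exceed $z_3+4a^2$.

*Step 2: the relay.* Take an $(a,z_1)$-packet $g_1$ and an $(a,z_2)$-packet $g_2$ whose coefficients are all independent and uniform on the unit circle. For $y\in\mathcal K$, put
$$f_1(y)=g_1(\|y-x_1\|),\qquad f_2(y)=|\mathcal P|^{-1/2}\sum_{x\in\mathcal P}g_2(\|y-x\|).$$
The cutoff $\psi$ equals one at all these distances.

Both quantities have the form $\operatorname{Re}\sum_t\alpha_t\beta_t$ with $|\beta_t|\ge ca^{-(d+1)/2}$. For $f_1$ this is immediate. For $f_2$, (G2) shows that the phases $t\|y-x\|$, $x\in\mathcal P$, lie in an interval of length $3/4$. Thus
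$$|\beta_t|\ge\tfrac12|\mathcal P|^{1/2}z_2^{-(d-1)/2}a^{-1}\ge ca^{-(d+1)/2}.$$
It follows that $Ef_i(y)^2\ge ca^{-d}$. Independence of the coefficients gives $Ef_i(y)^4\le3\{Ef_i(y)^2\}^2$, so Hölder's inequality yields $E|f_i(y)|\ge ca^{-d/2}$. As $f_1$ and $f_2$ are independent,
$$E\sum_{y\in\mathcal K}|f_1(y)f_2(y)|\ge2c_1$$
for some $c_1=c_1(d)>0$.

Fix coefficients for which the sum is at least $2c_1$. Let $\mathcal R$ be the subset of $\mathcal K$ where $f_1f_2>0$ or the subset where $f_1f_2<0$, whichever contributes more to the sum.

Let $G=[(g_1+g_2)(h_{ij})]$, let $u=|\mathcal P|^{-1/2}1_{\mathcal P}$, and let $e_1$ be the coordinate vector of $x_1$. By (G1), $Ge_1$ equals $f_1$ on $\mathcal R$ and vanishes elsewhere. By (G2), $Gu$ equals $f_2$ on $\mathcal R$. Therefore
$$u^Te_1=u^TGe_1=0,\qquad |u^TG^2e_1|\ge c_1 . \tag{S.2}$$

*Step 3: the base covariance.* Put $\eta=r^{d+1}$ and $\Sigma_0=\Gamma_r+\eta G$. On the lattice, $\|\Gamma_r-I\|\le Ce^{-1/(2r)}\le\eta^3$ for small $r$. Since $\|G\|\le C(d)$,
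$$\|\Sigma_0^{-1}-(I-\eta G+\eta^2G^2)\|\le C(d)\eta^3 .$$
Let $v=\Sigma_0^{-1}e_1$. By (S.2), for small $r$,
$$|u^Tv|\ge\beta:=c_1\eta^2/2,\qquad\beta\le1. \tag{S.3}$$

Require also that $3C_1r\le\varepsilon$. By Lemma 1, for any further packet $g$, the function $e^{-h/r}+\eta(g_1+g_2+g)(h)$ is then an isotropic covariance function on $\mathbb R^d$. Its matrix lies between $(1-\varepsilon)\Gamma_r$ and $(1+\varepsilon)\Gamma_r$. This matrix is within $C(d)\eta$ of $I$, so for small $r$ its eigenvalues lie in $[M^{-1},M]\cap[1/2,2]$.

None of these requirements involves $\Lambda$. Fix $r$, and then fix $\Lambda\ge144d/\beta^2$. From now on constants may depend on $r$ and $\Lambda$, but not on $\tau$.

*Step 4: the hypotheses.* Put $H=a^2$. The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) gives a set $\mathcal A\subset\{0,1\}^{I_H}$ containing $0$, with $|\mathcal A|\ge2^{H/32}$ and pairwise Hamming distances at least $H/32$. Let $g_\alpha$ be the $(H,z_3)$-packet with coefficients $\alpha$. Define
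$$\Sigma_\alpha=\Sigma_0+\tau\eta\,[g_\alpha(h_{ij})],\qquad \mathcal S_0=\{\Sigma_\alpha:\alpha\in\mathcal A\}.$$
Step 3 shows that $\mathcal S_0\subset\mathcal S$ and proves (i).

Fix $\alpha\ne\alpha'$ at Hamming distance $N$, and let $f(y)=\sum_t(\alpha_t-\alpha'_t)\cos(ty)$. The frequencies are multiples of $2\pi/H$ in $[1,3]\subset(0,\pi)$. By orthogonality,
$$\sum_{j=1}^Hf(j)^2=\frac{HN}2,\qquad \int_1^{H+1}f'(y)^2dy\le\frac{9HN}2 .$$
By (G3), the matrix $[(g_\alpha-g_{\alpha'})(h_{ij})]$ vanishes outside its $\mathcal T\times\mathcal P$ block and the transposed block. An entry in layer $j$ equals $z_3^{-(d-1)/2}H^{-1}f(j+\vartheta)$ for some $0\le\vartheta\le d/\Lambda$. Moreover,
$$|f(j+\vartheta)-f(j)|^2\le\frac d\Lambda\int_j^{j+1}f'(y)^2dy .$$

Let $w$ be the vector on $\mathcal T$ with value $|\mathcal P|^{1/2}z_3^{-(d-1)/2}H^{-1}f(j)$ in layer $j$. The block is then $wu^T+R$, where
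$$\|w\|^2=\frac{|\mathcal P|\,|B'|\,N}{2z_3^{d-1}H}\asymp\rho,\qquad \|R\|_F^2\le\frac{9d}{\Lambda}\|w\|^2\le\frac{\beta^2}{16}\|w\|^2 .$$
Since $\|v\|\le2$, (S.3) shows that this block maps the restriction of $v$ to $\mathcal P$ to a vector of norm at least $\beta\|w\|/2$. Consequently
$$\|\Sigma_\alpha-\Sigma_{\alpha'}\|_F\le C\tau\sqrt\rho,\qquad \|(\Sigma_\alpha-\Sigma_{\alpha'})v\|\ge c\tau\sqrt\rho . \tag{S.4}$$

*Step 5: the hypotheses cannot be identified.* Let $P_\alpha=N(\bar\mu,\Sigma_\alpha)$. All eigenvalues lie in $[1/2,2]$, so
$$\mathrm{KL}(P_\alpha,P_{\alpha'})\le C\|\Sigma_\alpha-\Sigma_{\alpha'}\|_F^2\le C\tau^2\rho . \tag{S.5}$$
The divergence between the laws of the training data is $n$ times this, and so is at most $C\tau^2H$. By Fano's inequality, for small $\tau$ and large $n_0$, every estimator $\hat\alpha$ satisfies
$$\max_{\alpha\in\mathcal A}P(\hat\alpha\ne\alpha)\ge1-\frac{C\tau^2H+\log2}{(H/32)\log2}\ge\frac12 . \tag{S.6}$$
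By (S.4), the matrices $\Sigma_\alpha$ are $c\tau\sqrt\rho$-separated in operator norm. Applying (S.6) to the index of the matrix nearest to $\hat\Sigma$ proves (iii).

*Step 6: their Bayes rules are separated.* Let $v_\alpha=\Sigma_\alpha^{-1}e_1$, so that $\|v_\alpha-v\|\le C\tau\sqrt\rho$. For any real $\lambda$,
$$\Sigma_\alpha(\lambda v_\alpha-v_{\alpha'})=(\lambda-1)e_1+(\Sigma_{\alpha'}-\Sigma_\alpha)v_{\alpha'} .$$
The two terms on the right have disjoint supports. By (S.4), the second has norm at least $c\tau\sqrt\rho-C\tau^2\rho$. For small $\tau$, the angle between $\Sigma_\alpha^{1/2}v_\alpha$ and $\Sigma_\alpha^{1/2}v_{\alpha'}$ therefore has sine at least $c\tau\sqrt\rho$. Under $P_\alpha$, the two Bayes rules disagree with probability equal to this angle divided by $\pi$.

Given the training data, let $\mathcal E_\alpha$ be the set where $\hat\delta$ differs from the Bayes rule for $\Sigma_\alpha$, and put $q_\alpha=P_\alpha(\mathcal E_\alpha)$. The two Bayes rules can disagree only on $\mathcal E_\alpha\cup\mathcal E_{\alpha'}$.

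For any event $\mathcal E$, the triangle inequality for square roots of densities gives $P_\alpha(\mathcal E)\le2P_{\alpha'}(\mathcal E)+2\mathrm{KL}(P_\alpha,P_{\alpha'})$, since the squared Hellinger distance is at most the divergence. By (S.5),
$$c\tau\sqrt\rho\le q_\alpha+2q_{\alpha'}+C\tau^2\rho .$$
Fix $\tau$ small enough that $\max(q_\alpha,q_{\alpha'})\ge c\tau\sqrt\rho$ for all $\alpha\ne\alpha'$.

Let $\hat\alpha$ minimize $q_\alpha$. Whenever $\hat\alpha$ differs from the true $\alpha$, we have $q_\alpha\ge c\tau\sqrt\rho$. Now (S.6) and Lemma 2 prove (ii). ∎

## S3 Proofs for classification using ILS-LDA

Let $N(t)$ be the largest number of sites in a set of diameter at most $1/t$, with $N(0)=p$ and $N(\infty)=1$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and vanishes on $[2,\infty)$.

**Lemma 3.** *(a) Every $F$ in (2.1) satisfies $\int N(t)\,dF(t)\le2M\log(ep)$.*

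*(b) For $J\ge1$ and $0<t<\infty$, the matrix $[\Omega(th_{ij})\chi(th_{ij}/J)]$ has norm at most $CJN(t)$.*

*Proof.* (a) Suppose $N(t)\ge k$, and let $z$ be the indicator vector of $k$ sites with diameter at most $1/t$. For $t'\le t$, all entries of $A(t')$ on these sites are at least $\cos1>1/2$. The remaining $A(t')$ are positive semidefinite, so
$$Mk\ge z^T\Sigma z\ge k^2F([0,t])/2 .$$
Since $N$ is nonincreasing, $F\{N\ge k\}\le2M/k$. Sum over $k=1,\dots,p$.

(b) The Fourier transform of $\Omega(\|x\|)\chi(\|x\|/J)$ is a convolution of $\sigma$ with a rescaled Schwartz function. Its modulus is at most
$$C\int J^d(1+J\|\xi-\omega\|)^{-d-1}d\sigma(\omega)\le CJ(1+\|\xi\|)^{-d-1}.$$
For $\|\xi\|\le2$, this uses the fact that a ball of radius $y$ has $\sigma$-measure at most $Cy^{d-1}$. For $\|\xi\|>2$, it uses $\|\xi-\omega\|\ge\|\xi\|/2$.

Apply (F2) with $r=1$ at the points $tx_i$. The norm in question is at most $CJ\max_i\sum_je^{-th_{ij}}$. Tiling $\mathbb R^d$ by cubes of diameter $1/t$ bounds each row sum by $CN(t)$. ∎

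The next lemma is the main step. It removes one subspace that serves for all frequencies at once.

**Lemma 4.** *For every integer $1\le D\le p$, there is an orthogonal projection $Q$, depending only on $D$ and the sites, such that $\operatorname{rank}(I-Q)\le D$ and*
$$\int\|QA(t)Q\|\,dF(t)\le C(p^2/D)^{1/d}\log(ep)$$
*for every $F$ in (2.1).*

*Proof.* Put $J=(p^2/D)^{1/d}\ge1$ and $k_1=\lceil2\log_2p\rceil$. Split
$$\Omega(y)=\Omega(y)\chi(y/J)+\sum_{k=0}^{k_1-1}\Omega_k(y)+\Omega(y)\{1-\chi(y/(2^{k_1}J))\},$$
where $\Omega_k(y)=\Omega(y)\{\chi(y/(2J_k))-\chi(y/J_k)\}$ and $J_k=2^kJ$.

Evaluate this splitting at $y=th_{ij}$, for $0<t<\infty$. The first term gives a matrix of norm at most $CJN(t)$, by Lemma 3(b). The last term is supported on $y\ge p^2$. By (F1) it gives entries of size at most $C/p$, and hence a matrix of norm at most $C$. Let $V(t)$ be the matrix given by the middle sum.

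The function $\phi_k(x)=\Omega_k(e^x)$ is supported on an interval of length $\log4$. By (F1),
$$\|\phi_k\|_{L^2}\le CJ_k^{-(d-1)/2},\qquad \|\phi_k'\|_{L^2}\le CJ_k^{1-(d-1)/2}.$$
Split the frequency axis at $\pm J_k$ and use the Cauchy–Schwarz inequality and Plancherel's identity. This gives
$$\|\hat\phi_k\|_{L^1}\le C\big(J_k^{1/2}\|\phi_k\|_{L^2}+J_k^{-1/2}\|\phi_k'\|_{L^2}\big)\le CJ_k^{1-d/2}\le CJ^{1-d/2}.$$
By Fourier inversion, $\sum_k\Omega_k(y)=\int_{\mathbb R}y^{\mathrm i\theta}\varpi(\theta)\,d\theta$ for $y>0$, where $\|\varpi\|_{L^1}\le CJ^{1-d/2}\log(ep)$.

Let $T(\theta)$ have off-diagonal entries $h_{ij}^{\mathrm i\theta}$ and zero diagonal. Then $\|T(\theta)\|_F\le p$. Since $V(t)$ has zero diagonal,
$$V(t)=\int t^{\mathrm i\theta}\,T(\theta)\,\varpi(\theta)\,d\theta .$$
Take any orthonormal $u_1,\dots,u_D$ and any $t_1,\dots,t_D\in(0,\infty)$. The matrix $\sum_lt_l^{\mathrm i\theta}u_lu_l^T$ has Frobenius norm $\sqrt D$. Using $J^{d/2}=p/\sqrt D$, we obtain
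$$\sum_{l=1}^Du_l^TV(t_l)u_l\le p\sqrt D\,\|\varpi\|_{L^1}\le D\lambda,\qquad \lambda:=CJ\log(ep). \tag{S.7}$$

Now select vectors one at a time. Whenever a unit vector $u$ orthogonal to those already selected satisfies $u^TV(t)u>\lambda$ for some $t$, select it. By (S.7), this process stops with fewer than $D$ vectors. Let $Q$ project onto their orthogonal complement.

Then $QV(t)Q\preceq\lambda I$ for all $0<t<\infty$. Since $A(t)\succeq0$,
$$\|QA(t)Q\|\le CJN(t)+\lambda+C .$$
This also holds at $t=0$ and $t=\infty$, where $\|A(t)\|=N(t)$. Integrate and apply Lemma 3(a). ∎

**Lemma 5.** *For $0<\delta\le1$, there is a finite set $\mathcal N\subset[0,\infty]$ with $\log|\mathcal N|\le C\log(2p/\delta)$ such that every $A(t)$ is within $\delta$ in operator norm of some $A(t')$, $t'\in\mathcal N$.*

*Proof.* For a positive integer $\ell$, let $\mathcal N$ consist of $0$, $\infty$, and the points $k/(\ell h_{ij})$ with $i\ne j$ and $1\le k\le\ell^3$. Given a finite $t$, let $t'$ be the largest element of $\mathcal N$ not exceeding $t$.

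For each pair $i\ne j$, either $(t-t')h_{ij}\le1/\ell$ or $t'h_{ij}\ge\ell^2$. In both cases, (F1) gives $|\Omega(th_{ij})-\Omega(t'h_{ij})|\le C/\ell$. Take $\ell=\lceil Cp/\delta\rceil$. ∎

**Lemma 6.** *Let $\Sigma\in\mathcal S$, let $S$ be as in (F3) with $1\le m\le n$, and let $v$ be fixed. The point $y$ of $\{\Sigma'v:\Sigma'\in\mathcal S\}$ nearest to $Sv$ satisfies*
$$E\|y-\Sigma v\|^2\le C\rho(m)\|v\|^2,\qquad \rho(m)=\big(p^2L^{2d}/m^{d+1}\big)^{1/(2d+1)}.$$

*Proof.* We may assume that $\|v\|=1$. If $L>m$, then $\rho(m)\ge1$, and the bound $\|y-\Sigma v\|\le2M$ suffices. Suppose that $L\le m$. Put $D=\lceil m\rho(m)\rceil$, and note that $m\rho(m)\ge1$. Take $Q$ from Lemma 4, or take $Q=0$ if $D>p$.

Let $U=(S-\Sigma)v$. Projection onto a convex set gives $\|y-\Sigma v\|^2\le U^T(y-\Sigma v)$. Splitting $U=(I-Q)U+QU$, we deduce
$$\|y-\Sigma v\|^2\le\|(I-Q)U\|^2+4\sup_{\Sigma'\in\mathcal S}|U^TQ\Sigma'v| . \tag{S.8}$$
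By (F3), the first term has expectation at most $CD/m$.

Take $\mathcal N$ from Lemma 5 with $\delta=1/(np)$. Let $\Xi$ be the maximum of $|U^Tz|$ over the unit vectors $z$ proportional to the nonzero vectors $QA(t')v$, $t'\in\mathcal N$. Set $\Xi=0$ if there are none. Then $\Xi\le\|U\|$, and (F3) gives $E\Xi\le C\sqrt{L/m}$. For every $t$,
$$|U^TQA(t)v|\le\Xi\,\|QA(t)v\|+2\delta\|U\| .$$
Since $A(t)\succeq0$,
$$\|QA(t)v\|\le\|QA(t)Q\|^{1/2}\{v^TA(t)v\}^{1/2}.$$

Integrate against a measure $F'$ representing $\Sigma'$. Use the Cauchy–Schwarz inequality, Lemma 4, and $\int v^TA(t)v\,dF'(t)\le M$. Uniformly over $\Sigma'\in\mathcal S$,
$$|U^TQ\Sigma'v|\le C\,\Xi\,(p^2/D)^{1/(2d)}\sqrt L+2M\delta\|U\| .$$
Finally, $E\|U\|\le C\sqrt p$. Substitution in (S.8) gives
$$E\|y-\Sigma v\|^2\le C\Big\{\frac Dm+\frac{L}{\sqrt m}\Big(\frac{p^2}D\Big)^{1/(2d)}+\frac1n\Big\}\le C\rho(m).\qquad∎$$

**Proof of Theorem 2.** With probability at least $1-2pe^{-2L}$, every coordinate of the error in the sample mean difference is below the threshold. Hence $\|\hat\Delta-\Delta\|^2=O_p(sL/n)$.

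Put $q=1-M^{-2}$. For every $\Sigma'\in\mathcal S$ we have $\|I-\Sigma'/M\|\le q$. Since $y_k=\Sigma'\zeta_{k-1}$ for some such $\Sigma'$, induction gives $\|\zeta_k\|\le M\|\hat\Delta\|$. With $\zeta_*=\Sigma^{-1}\hat\Delta$,
$$\zeta_k-\zeta_*=(I-\Sigma/M)(\zeta_{k-1}-\zeta_*)-(y_k-\Sigma\zeta_{k-1})/M .$$

For large $n$, the $j$th batch from the end has size $m\ge cn/j^2$, so $\rho(m)\le Cj^2\rho_+$. Each batch is independent of the iterate to which it is applied. Lemma 6 and Minkowski's inequality give
$$\big\{E(\|\zeta_K-\zeta_*\|^2\mid\hat\Delta)\big\}^{1/2}\le C\|\hat\Delta\|\Big(q^K+\sqrt{\rho_+}\sum_{j\ge1}jq^{j-1}\Big)\le C\|\hat\Delta\|\sqrt{\rho_+}.$$
Here we used $q^K\le1/n$ and $\rho_+\ge1/n$. Since $\rho_+\to0$ and $\|\Delta\|^2\le MC_p$, it follows that
$$e_n^2:=\|\Sigma^{1/2}(\zeta_K-\Sigma^{-1}\Delta)\|^2=O_p(C_p\rho_++sL/n).$$
In particular, $\zeta_K\ne0$ with probability tending to one.

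Let $\vartheta$ be the angle between $\Sigma^{1/2}\zeta_K$ and $\Sigma^{-1/2}\Delta$. Their normalized versions differ by at most $2e_n/\sqrt{C_p}$, so $1-\cos\vartheta\le2e_n^2/C_p$. Put
$$x=\frac{\sqrt{C_p}}2,\qquad \nu=\frac{\zeta_K^T(\hat\mu-\bar\mu)}{\|\Sigma^{1/2}\zeta_K\|}.$$
Given $\zeta_K$, the variable $\nu$ is centered normal with variance at most $C/n$. The misclassification rate is
$$W(\hat\delta_{ILS})=\tfrac12\Phi(-x\cos\vartheta+\nu)+\tfrac12\Phi(-x\cos\vartheta-\nu).$$

The function $\log\Phi$ is concave, and its slope $h$ at $-x$ lies in $(0,1+x]$. Bounding it by its tangent at $-x$ gives
$$1\le\frac{W(\hat\delta_{ILS})}{W_{OPT}}\le e^{hx(1-\cos\vartheta)}\cosh(h\nu)\le\exp\{C(e_n^2+C_p\nu^2)\},$$
where the last step uses that $C_p$ is bounded away from zero. Since $C_p\nu^2=O_p(C_p/n)=O_p(C_p\rho_+)$, the theorem follows. ∎

## S4 Proof for covariance estimation

**Proof of Theorem 3.** We combine Maurey's sampling argument (Pisier, 1981) with a minimum distance estimator of the type of Yatracos (1985). Put $J=p^{2/(d+1)}$ and $\kappa=(JL^3/n)^{1/4}$. If $\kappa>1$ or $n<10$, take $\hat\Sigma=I$. Otherwise, paired differences within the classes give a matrix $S$ as in (F3), with $m\asymp n$.

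Split $\Omega$ with the cutoff $\chi(\cdot/J)$. Lemma 3(b) and (F1) give
$$\|A(t)\|\le CJN(t)+CpJ^{-(d-1)/2}\le CJN(t).$$
By Lemma 3(a), $\int\|A(t)\|\,dF(t)\le Z:=CJL$, where we take $C\ge1$.

Define a random matrix $Y$ as follows. Draw $t$ from the sub-probability measure $\|A(t)\|\,dF(t)/Z$ and put $Y=ZA(t)/\|A(t)\|$. With the remaining probability, put $Y=0$. Then
$$EY=\Sigma,\qquad 0\preceq Y\preceq ZI,\qquad EY^2\preceq Z\Sigma .$$
By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4), the average $\bar Y$ of $k$ independent copies satisfies
$$P(\|\bar Y-\Sigma\|\ge\kappa)\le2p\exp\Big(-\frac{k\kappa^2}{2ZM+2Z\kappa/3}\Big).$$
This is less than one for $k=\lceil CZL/\kappa^2\rceil$, so some realization has $\|\bar Y-\Sigma\|<\kappa$.

Round each sampled frequency by Lemma 5 with $\delta=\kappa/Z$. Since $\|A(t)\|\ge1$, this moves $\bar Y$ by at most $2\kappa$. Let $\mathcal G$ be the set of all averages of $k$ matrices from $\{0\}\cup\{ZA(t)/\|A(t)\|:t\in\mathcal N\}$, with repetition allowed. This set does not depend on $\Sigma$. It contains a matrix $\Sigma^\circ$ within $3\kappa$ of $\Sigma$, and
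$$\log|\mathcal G|\le k\log(1+|\mathcal N|)\le CJL^3/\kappa^2=Cn\kappa^2 .$$

For each pair $G,G'\in\mathcal G$, choose a unit vector $z$ with $|z^T(G-G')z|=\|G-G'\|$. Let $\hat\Sigma$ minimize $\max_z|z^T(S-G)z|$ over $G\in\mathcal G$, where the maximum runs over the chosen vectors. Then
$$\|\hat\Sigma-\Sigma^\circ\|\le2\max_z|z^T(S-\Sigma^\circ)z|\le6\kappa+2\max_z|z^T(S-\Sigma)z| .$$
There are at most $|\mathcal G|^2$ chosen vectors. By (F3), the last maximum has expectation at most $C\kappa$. Hence $E\|\hat\Sigma-\Sigma\|\le C\kappa$. ∎
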